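# Which cost curves can the best segmentations with 1 to $K_{max}$ change-points have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segment neighbourhood algorithms, such as Rigaill's pruned dynamic programming algorithm (pDPA), return the minimal cost of a segmentation for each number of change-points. The resulting curve is non-increasing but need not be convex. We determine all the curves that can occur. Call *gain* the decrease in cost due to one more change-point. Up to an additive constant, a sequence is a cost curve if and only if, for every $m\ge0$, any $m+1$ consecutive gains add up to at least as much as any $m$ consecutive gains that come later. This condition is necessary for every loss, and a single convex loss with a real parameter produces all the sequences that satisfy it. The absolute loss produces all the strictly decreasing ones. The quadratic loss does not, and we describe its curves up to a factor of three in their distance to convexity. We give two applications. The first is an optimal rule for deciding, from the costs already computed, that $K_{max}$ is large enough. The second is an exact algorithm which, for the absolute loss and bounded integer data, finds the optimal costs for all numbers of change-points in total time $n(\log n)^{\mathcal O(1)}$.

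**Keywords:** multiple change-points, segment neighbourhood, model selection, near-convexity, min-plus convolution

## 1. Introduction

The pDPA of Rigaill (2015) takes $n$ observations, a loss and an integer $K_{max}$. It returns the best segmentations with up to $K_{max}$ change-points, together with their costs $C_0\ge C_1\ge\dots\ge C_{K_{max}}$. The number of change-points is then chosen from this curve, by adding a penalty or by looking for an elbow.

The curve is often not convex. A short bump in the middle of a signal makes the first change-point almost useless and the second very useful. This raises a practical concern, because $K_{max}$ is chosen by the user: could a curve that has been nearly flat for a while drop sharply just after $K_{max}$? More generally, *which sequences are cost curves?*

We answer this question with an explicit list of linear inequalities, none of which can be dropped (Theorem 1 and Property 2). The simplest ones say that no gain exceeds the sum of two consecutive earlier gains, so the sharp drop cannot happen. The inequalities hold for every loss. Every sequence that satisfies them already occurs for a convex loss with a unidimensional parameter, and hence within the unimodal class for which Rigaill analyses the pDPA.

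This has two computational consequences. First, among all cost curves that start with given values there is a lowest one. It tells us exactly when the computed costs prove that increasing $K_{max}$ is pointless (Theorem 7). Second, for bounded integer data, the factor $K_{max}$ that multiplies $n$ in the running time can be removed, with no approximation (Theorem 9).

**Related works.** The segment neighbourhood recursion goes back to Bellman (1961) and Auger and Lawrence (1989). Pruning rules, from Rigaill (2015), Killick et al. (2012) and Maidstone et al. (2017) to Romano et al. (2026), speed up the computation for one value of $K$ or one penalty. A linear penalty selects only points on the lower convex hull of the cost curve (Lavielle, 2005). Haynes et al. (2017) compute that hull and exhibit values of $K$ that it skips. Our results describe what can happen above the hull.

When segment costs satisfy the Monge inequality, as they do for sorted data and the quadratic loss, the curve is convex. Aggarwal et al. (1994) prove this by swapping the ends of two paths. Our necessity proof adapts their swap to costs that are not Monge. The converse direction is in the spirit of Bernstein's (1938) inverse problem of best approximation. To our knowledge it has not been considered for segmentations.

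When the parameter takes $q$ values, the update in Section 3.3 of Rigaill (2015) gives the curve in time $\mathcal O(qK_{max}n)$. This is quadratic in $n$ if the whole curve is wanted. Storath et al. (2017) solve one penalised problem for the absolute loss in time $\mathcal O(qn)$. Csűrös (2004) treats all $K$ in near-linear time when $q=2$. Our algorithm is near-linear for every fixed $q$ and bounded integer losses. It uses a standard divide-and-conquer scheme and the near-convex convolution of Bringmann and Cassis (2023). Our contribution there is to show that their theorem applies. With the monotone convolution of Chi et al. (2022), the same scheme would take about $n^{3/2}$ operations.

**Outline.** Section 2 fixes the notation. Section 3 introduces the inequalities on an example. Section 4 characterises the cost curves. Section 5 deals with the choice of $K_{max}$ and with complexity. The longer proofs are in the appendices.

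## 2. Change-point framework and cost curves

**Data and segments.** The observations are $Y_1,\dots,Y_n$. We write $(s,t]$ for the segment $\{s+1,\dots,t\}$. Given a loss $\gamma$, with parameter $\mu$ in an arbitrary set $\Theta$, the cost of this segment is
$$c(s,t)=\inf_{\mu\in\Theta}\sum_{i=s+1}^t\gamma(Y_i,\mu).$$
We assume that it is finite. There is no regularisation term and no minimal segment length. Cutting a segment therefore never increases the cost:
$$c(r,s)+c(s,t)\le c(r,t)\qquad(r\le s\le t).\tag{1}$$

**Segmentations.** A segmentation with at most $K$ change-points is a list $0=\tau_0\le\tau_1\le\dots\le\tau_K\le\tau_{K+1}=n$. Its cost is $\sum_k c(\tau_{k-1},\tau_k)$, where empty segments cost nothing.

**Cost curve and gains.** Let $C_K$ be the smallest such cost. By (1), for $K\le n-1$ it is also the smallest cost with exactly $K+1$ non-empty segments. We call $(C_0,\dots,C_{n-1})$ the *cost curve*, and $g_K=C_{K-1}-C_K$ the $K$-th *gain*.

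## 3. Exchanging change-points between two segmentations

### 3.1. A four-point signal

Take the signal $(0,1,0,1)$ and the quadratic loss.

| $K$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $C_K$ | $1$ | $2/3$ | $1/2$ | $0$ |
| $g_K$ | | $1/3$ | $1/6$ | $1/2$ |

The last gain is the largest, and it equals the sum of the first two. It could not have been larger than that sum. To see why, cut the fit with no change-point and the fit with three change-points in the middle, and exchange their right halves. This gives two fits with two change-points each, and leaves the total loss unchanged. Hence $2C_2\le C_0+C_3$, that is, $g_3\le g_1+g_2$.

### 3.2. The exchange inequalities

We call a real sequence $(C_0,\dots,C_N)$ *admissible* if
$$C_j-C_{j+m}\ \le\ C_a-C_{a+m+1}\qquad\text{for all }\ 0\le a<j,\quad m\ge0,\quad j+m\le N.\tag{2}$$
In terms of gains this reads
$$g_{j+1}+\dots+g_{j+m}\ \le\ g_{a+1}+\dots+g_{a+m+1}.$$
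The case $m=0$ says that the sequence is non-increasing. Putting $i=a+m+1$ and $b=j+m$ gives the symmetric form
$$C_i+C_j\le C_a+C_b\qquad\text{for }\ a<i,j\le b,\quad i+j=a+b+1.\tag{3}$$
By symmetry it is enough to require (3) for $i\le j$, which means that the two groups of gains are disjoint.

## 4. Characterisation of the cost curves

### 4.1. General losses

Define a loss on $\mathbb R\times\mathbb R$ by
$$\gamma^*(y,\mu)=|y-\mu|+|\mu|\,\mathbf 1\{y\mu\le0\}.$$
This is the absolute loss with a surcharge for having the wrong sign. It is convex in $\mu$.

We also need to measure how far a non-increasing sequence $(C_0,\dots,C_N)$ is from being convex. Let $\bar C$ be its greatest convex minorant, and put
$$\lambda_K=\bar C_{K-1}-\bar C_K,\qquad e_K=C_K-\bar C_K.$$
Then $\lambda_1\ge\dots\ge\lambda_N\ge0$, $e_K\ge 0$, $e_0=0$ and
$$g_K=\lambda_K+e_{K-1}-e_K.\tag{4}$$
The *defect* of the sequence is the least $\delta\ge0$ such that $e_K\le\delta\lambda_K$ for all $K\ge1$.

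We state three results and then prove them.

**Theorem 1.** *For every loss and all data, the cost curve is admissible. Conversely, if $(C_0,\dots,C_N)$ is admissible, then $(C_K-C_N)_{0\le K\le N}$ is the cost curve of $N+1$ real observations for the loss $\gamma^*$.*

**Property 2.** *None of the distinct inequalities in (3) follows from the others.*

**Property 3.** *An admissible sequence has defect at most $1$. A non-increasing sequence with defect at most $1/2$ is admissible. Both constants are sharp.*

**Proof of Theorem 1, necessity.** Fix $a<j$ and $m\ge0$, and let $b=j+m$. Let $A=(\alpha_1,\dots,\alpha_a)$ and $B=(\beta_1,\dots,\beta_b)$ be optimal lists of change-points. Put $\alpha_0=0$ and $\alpha_{a+1}=n$.

Merge the two lists in increasing order. While reading the merged list, track the number of elements seen from $B$ minus the number seen from $A$. This difference moves by steps of $\pm1$ from $0$ to $b-a\ge m+1$. It therefore first reaches $m+1$ at some element $\beta_r$. That element is preceded by exactly $u=r-m-1$ elements of $A$, so $\alpha_u\le\beta_r\le\alpha_{u+1}$. Form
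$$P=(\beta_1,\dots,\beta_r,\alpha_{u+1},\dots,\alpha_a),\qquad Q=(\alpha_1,\dots,\alpha_u,\beta_r,\dots,\beta_b).\tag{5}$$
These lists have $a+m+1$ and $j$ elements respectively. Together they use each segment of $A$ and of $B$ once, except that $(\alpha_u,\alpha_{u+1}]$ is cut at $\beta_r$. By (1), $C_{a+m+1}+C_j\le C_a+C_b$. ∎

The converse rests on the following lemma. We say that a set $T\subseteq\{1,\dots,N\}$ *isolates* $i$ if $i\in T$ and $i-1\in T\cup\{0\}$.

**Lemma 4.** *If $(C_0,\dots,C_N)$ is admissible, then for every $T$*
$$\sum_{i\text{ isolated by }T}g_i\ \le\ C_0-C_{|T|},$$
*with equality when $T=\{1,\dots,|T|\}$.*

**Proof.** The equality case is immediate and includes $T=\emptyset$. For other $T$ we use induction on $|T|$. Let $\{j,\dots,j+m\}$ be the last maximal run of consecutive integers in $T$. Then $j\ge2$, and the rest of $T$ has $a=|T|-m-1<j$ elements. The run isolates $j+1,\dots,j+m$, so it contributes $C_j-C_{j+m}\le C_a-C_{|T|}$. By induction, the rest of $T$ contributes at most $C_0-C_a$. ∎

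**Proof of Theorem 1, sufficiency.** Take $Y_i=(-1)^ig_i$ for $i\le N$, and $Y_{N+1}=0$. The quantity $\gamma^*(y,\mu)-|y|$ is at least $-|\mu|$ if $y\mu>0$, and it equals $2|\mu|$ otherwise.

In a segment of length $\ell\ge2$, at most $\lceil\ell/2\rceil$ points satisfy $Y_i\mu>0$. Since $\lceil\ell/2\rceil\le2\lfloor\ell/2\rfloor$, the value $\mu=0$ is optimal, and the segment costs $\sum|Y_i|$. A segment of length one costs $0$.

The segmentation with set of change-points $T$ therefore costs
$$(C_0-C_N)-\sum_{i\text{ isolated by }T}g_i.$$
By Lemma 4, the minimum over $|T|=K$ is $C_K-C_N$. ∎

**Proof of Property 2.** We violate each inequality alone. First let $a<i\le j<b$ with $i+j=a+b+1$. Put $C_k=-k+x_k$, where $x_a=x_b=0$, $x_i=x_j=0.6$, and $x_k=0.3$ elsewhere. All gains are positive. An instance of (3) with indices $a'<i'\le j'<b'$ reads
$$x_{i'}+x_{j'}\le1+x_{a'}+x_{b'}.$$
It fails exactly when $i',j'\in\{i,j\}$ and $(a',b')=(a,b)$. In that case $i'+j'=i+j$, so $(i',j')=(i,j)$.

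The remaining inequalities are $g_i\ge0$. For these, take $g_i=-3^{-N}/2$ and $g_k=3^{-k}$ for $k\ne i$. A group of at least two gains contains some $k\ne i$, so its sum is at least $3^{-k}/2$. Any later disjoint group has a smaller sum. ∎

**Proof of Property 3.** Let $C$ be admissible. Let $a<K\le b$, where $a$ and $b$ are consecutive points at which $C=\bar C$, and put $j=a+b+1-K$. Since $\bar C$ is affine on $[a,b]$, (3) gives
$$C_K\le\bar C_a+\bar C_b-\bar C_j=\bar C_{K-1}.$$
Thus $e_K\le\lambda_K$.

Now suppose that the defect is at most $1/2$. By (4) and the monotonicity of the $\lambda_k$, the right side of (2) minus its left side is at least $\lambda_{a+1}-e_{a+m+1}-e_j$. This is non-negative.

For sharpness, the gains $(0,1)$ are admissible and have defect $1$. For $1/2<\delta\le1$, the sequence $(3,2,1+\delta,0)$ has defect $\delta$ and violates $2C_2\le C_0+C_3$. ∎

### 4.2. The absolute loss and the quadratic loss

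The loss $\gamma^*$ was designed for the proof. The next result shows that the usual absolute loss does almost as well. It is proved in Appendix A.

**Theorem 5.** *A strictly decreasing sequence $(C_0,\dots,C_N)$ is, up to an additive constant, the beginning of a cost curve for the loss $|y-\mu|$ if and only if it is admissible.*

The quadratic loss behaves differently. The following theorem is proved in Appendix B.

**Theorem 6.** *Consider the quadratic loss.*

1. *If $(C_0,\dots,C_N)$ is strictly decreasing and has defect at most $1/3$, then there are real data whose optimal costs are $C_K-C_N$ for $0\le K\le N$.*
2. *The gain vectors $(0,1,0,1,0,1)$ and $(0,1,1,0,1,1)$ are limits of vectors $(g_1,\dots,g_6)$ of real data. Their sum is not such a limit, even for data of arbitrary dimension.*

For the quadratic loss, a defect of at most $1$ is thus necessary, and a defect of at most $1/3$ is sufficient. By part 2, no system of linear inequalities can describe its curves exactly.

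Part 1 also shows that a linear penalty can skip any pattern of values. Let $S\subseteq\{0,\dots,N\}$ contain $0$ and $N$. Choose a strictly decreasing convex $\bar C$ whose vertices are the elements of $S$. Put $e_K=0$ on $S$ and $e_K=\lambda_K/3$ elsewhere. For the resulting data, the numbers of change-points selected by some positive penalty are exactly those in $S$.

## 5. Choice of $K_{max}$ and complexity

### 5.1. When is $K_{max}$ large enough?

In this subsection we subtract $\inf_\mu\gamma(Y_i,\mu)$ from the loss of each observation, so that $C_{n-1}=0$. Suppose that $C_0,\dots,C_K$ have been computed, with $2\le K<n-1$. For $1\le m\le K-1$, let
$$\phi(m)=\min_{0\le a\le K-m-1}\,(C_a-C_{a+m+1})$$
be the smallest observed sum of $m+1$ consecutive gains. Put $L_b=C_b$ for $b\le K$, and
$$L_b=\max_{1\le m\le K-1}\{L_{b-m}-\phi(m)\}\qquad\text{for }b>K.\tag{6}$$
Finally let $L_b^+=\max(L_b,0)$. Computing these numbers for all $b<n$ takes $\mathcal O(Kn)$ operations and does not use the data.

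**Theorem 7.** *Every cost curve of $n$ observations that starts with $C_0,\dots,C_K$ satisfies $C_b\ge L_b^+$ for all $b$. Moreover, $(L_0^+,\dots,L_{n-1}^+)$ is itself such a cost curve, for the loss $\gamma^*$.*

**Proof.** If $b>K$ and $a+m+1\le K$, then $a<b-m$. So (2) gives $C_b\ge C_{b-m}-\phi(m)$, and $C_b\ge L_b$ follows by induction. Since $C_b\ge0$, we get $C_b\ge L_b^+$. In particular $L_{n-1}^+=0$. Appendix C shows that $L^+$ is admissible, and Theorem 1 then applies. ∎

For example, if the first gains are $10,1,3,2$, the lowest continuation has gains $4,2,4,2,\dots$ until the cost reaches zero.

Now let $\mathrm{pen}$ be any penalty, linear or not. Stop the pDPA at level $K$ if
$$L_b^++\mathrm{pen}(b)\ \ge\ \min_{k\le K}\{C_k+\mathrm{pen}(k)\}\qquad\text{for all }K<b<n.\tag{7}$$
If (7) holds, the best model found so far is optimal among all numbers of change-points. If (7) fails, there are data with the same $n$ and the same $C_0,\dots,C_K$ for which it is not. Hence no rule that uses only these numbers, and is valid for all convex losses, can stop at a level where (7) fails.

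For a linear penalty there is a simpler sufficient rule: stop once the criterion exceeds its running minimum by more than the price of one change-point.

**Proposition 8.** *Let $\lambda>0$. If*
$$C_K+\lambda K>\lambda+\min_{a<K}\{C_a+\lambda a\},\tag{8}$$
*then no $b\ge K$ minimises $C_b+\lambda b$. Furthermore, if $K'$ minimises $C_k+\lambda'k$ for some $0\le\lambda'<\lambda$, then (8) holds for every $K>K'+\lambda/(\lambda-\lambda')$.*

**Proof.** Let $a$ attain the minimum in (8), and let $m=K-a-1$. Then $0\le C_a-C_K<\lambda m$, so $m\ge1$. For $b\ge K$ we have $b-m>a$, and (2) gives $C_{b-m}-C_b<\lambda m$. So $b-m$ is strictly better than $b$.

For the second claim, the optimality of $K'$ gives
$$(C_K+\lambda K)-(C_{K'}+\lambda K')\ge(\lambda-\lambda')(K-K')>\lambda.\qquad∎$$

In particular, whenever some penalty $\lambda'<\lambda/2$ selects the true number $K^*$ of change-points, rule (8) stops by level $K^*+2$.

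### 5.2. Complexity for bounded integer losses

We write $\tilde{\mathcal O}$ for bounds up to factors polylogarithmic in the lengths and the magnitudes of the inputs.

**Theorem 9.** *Suppose that $\Theta$ has $q$ elements and that all $\gamma(Y_i,\mu)$ lie in $\{0,\dots,W\}$, with $W\ge1$. Then the whole cost curve can be computed exactly in time $\tilde{\mathcal O}(q^3Wn)$. After that, a best segmentation with $K$ change-points can be recovered in time $\mathcal O(qK\log n)$, for any $K\ge1$.*

For fixed $q$ and $W$, the best segmentations with $1$ to $K_{max}$ change-points are thus obtained in time $\tilde{\mathcal O}(n+K_{max}^2)$. Up to logarithms, this is the size of the input plus the size of the output.

The theorem covers categorical data with the misclassification loss. It also covers the absolute loss with $\mu\in\mathbb R$ and data in $\{0,\dots,W\}$, because every segment then has a median in that set.

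An integer sequence $f$ is called *$\Delta$-near-convex* if $\bar f\le f\le\bar f+\Delta$ for some rational convex sequence $\bar f$. We use the following result.

> **Theorem** (Bringmann and Cassis, 2023, Theorem 3). Let $\Delta\ge1$, and let $f$ and $f'$ be $\Delta$-near-convex integer sequences of lengths $\ell$ and $\ell'$. Their min-plus convolution $y\mapsto\min_{y'}\{f(y')+f'(y-y')\}$ can be computed in time $\tilde{\mathcal O}((\ell+\ell')\Delta)$.

A cost curve can be at distance of order $n$ from its convex minorant, so we apply this theorem to its inverse. We also fix the parameter at both ends of an interval, whereas Rigaill's functional cost fixes it at one end.

For $I=(s,t]$ and $\mu,\nu\in\Theta$, a *path* is a sequence $x_s=\mu,x_{s+1},\dots,x_t=\nu$ in $\Theta$. Its loss is $\sum_{i\in I}\gamma(Y_i,x_i)$. Its jumps are the positions $\tau$ with $x_\tau\ne x_{\tau+1}$. Let $\kappa_I^{\mu\nu}(y)$ be the least number of jumps of a path with loss at most $y$. Here $y$ ranges over the integers from the least possible loss to $W|I|$.

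**Lemma 10.** *Each $\kappa=\kappa_I^{\mu\nu}$ is $2$-near-convex.*

**Proof.** Let $\bar\kappa$ be the greatest convex minorant of $\kappa$. Let $y_1<y<y_2$, where $y_1$ and $y_2$ are consecutive points at which $\kappa=\bar\kappa$. Put $b=\kappa(y_1)$ and $a=\kappa(y_2)$. If $a=b$, then $\kappa(y)=\bar\kappa(y)$, so assume $a<b$.

Let $\Lambda$ be the decreasing affine function with $\Lambda(a)=y_2$ and $\Lambda(b)=y_1$. Its inverse is a supporting line of $\bar\kappa$. Hence every path with at most $k$ jumps has loss at least $\Lambda(k)$. Also $\Lambda(\bar\kappa(y))=y$.

Let $i=\lceil\bar\kappa(y)\rceil+1$. It suffices to show that $\kappa(y)\le i$. This is clear if $i>b$. Otherwise $a<i\le b$. Take paths that attain $\kappa(y_2)$ and $\kappa(y_1)$, and exchange their values after the position $\beta_r$ of (5), with $m=i-a-1$.

The two new paths still go from $\mu$ to $\nu$. They have at most $i$ and at most $j=a+b+1-i$ jumps, and their total loss is at most $y_1+y_2$. The second has loss at least $\Lambda(j)$. The first therefore has loss at most
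$$y_1+y_2-\Lambda(j)=\Lambda(i-1)\le y.\qquad∎$$

**Proof of Theorem 9.** Split $(0,n]$ recursively into halves. For a single point, $\kappa^{\mu\nu}$ is the constant $\mathbf 1\{\mu\ne\nu\}$. For adjacent intervals $I$ and $J$,
$$\kappa_{I\cup J}^{\mu\nu}(y)=\min_{\rho\in\Theta}\ \min_{y'}\ \{\kappa_I^{\mu\rho}(y')+\kappa_J^{\rho\nu}(y-y')\},$$
where terms outside the domains are omitted. This requires $q^3$ convolutions. By Lemma 10, each takes time $\tilde{\mathcal O}(W|I\cup J|)$. Summing over the $\mathcal O(\log n)$ levels gives the first bound. At the root, $C_K$ is the least $y$ such that $\min_{\mu,\nu}\kappa_{(0,n]}^{\mu\nu}(y)\le K$.

To recover segmentations, store at every node, for all $\mu$, $\nu$ and $k\le|I|$, the least loss of a path with at most $k$ jumps. These tables are obtained by inverting $\kappa_I^{\mu\nu}$. Store also the best pair $(\mu,\nu)$ at the root for each $K$.

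Descend from the root with a budget of $K$ jumps. At a node with budget $k\ge1$, try all $q(k+1)$ choices of $\rho$ and of the division of $k$ between the children. A node with budget $0$ carries a constant path and is not explored. The budgets on one level sum to at most $K$, so each level takes time $\mathcal O(qK)$. If the path has fewer than $K$ jumps, add arbitrary change-points, which by (1) does not increase the cost. ∎

## 6. Conclusion

The cost curves of optimal segmentations are exactly the sequences that satisfy the exchange inequalities (2), up to an additive constant. Restricting to a convex loss with a real parameter adds no constraint. The characterisation gives the earliest level at which the computed costs certify a choice of model. The exchange argument behind it gives an exact near-linear algorithm for the whole curve when the parameter set is fixed and finite and the losses are bounded integers.

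**Future work.** We have not described the curves of the quadratic loss exactly, and Theorem 6 shows that such a description must be non-linear. A stopping rule tailored to that loss could therefore stop earlier than (7). Theorem 9 is an asymptotic result that we have not implemented. Its dependence on $q$ and $W$ would have to be reduced for finely quantised signals.

## Appendix A. Cost curves of the absolute loss

We prove Theorem 5. Necessity is part of Theorem 1. For the converse, let $C$ be admissible with positive gains, and fix an integer $r\ge\max_i g_i/\min_i g_i$.

**Data.** The signal has $N+1$ blocks of $3r$ points each. The last block is zero. For $i\le N$, block $i$ consists of $r$ copies of $v_i=(-1)^ig_i/r$, followed by $r$ copies of the pair $(0,v_i)$.

For an interval inside block $i\le N$, let $\sigma$ be its number of non-zero points minus its number of zeros. Then:

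- $-1\le\sigma\le r$ for every interval;
- $\sigma\ge0$ for every prefix and every suffix of the block;
- $\sigma=r$ for the whole block.

It follows that the values of $\sigma$ on $t$ disjoint non-empty intervals of one block add up to at most $r+t-1$. Indeed, their complement consists of a prefix, a suffix and at most $t-1$ gaps.

**The saving of a segment.** Define the *saving* of a segment $I$ as $\sum_{k\in I}|Y_k|$ minus its cost. It is non-negative. We must show that, for $K\le N$, the largest total saving with $K$ change-points is $C_0-C_K$.

Block $i$ fitted with $\mu=v_i$ saves $g_i$. So cutting after each of the first $K$ blocks saves at least $C_0-C_K$.

For the upper bound, consider a segment $I$ with positive saving, and fix an optimal $\mu$. Suppose that $\mu>0$, the other case being symmetric. The saving equals
$$\int_0^\mu D(u)\,du,\qquad D(u)=\sum_{k\in I}\big(2\cdot\mathbf 1\{Y_k>u\}-1\big).$$
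Each block with $v_i>0$ contributes at most $r$ to $D(u)$. Each point outside these blocks contributes $-1$. If $I$ meets $p\ge2$ such blocks, then it contains the $p-1$ blocks between them, and $D(u)\le pr-3r(p-1)<0$.

Since $D(u)>0$ for some $u$, the segment $I$ meets exactly one block $i$ with $v_i>0$, and it has fewer than $r$ points outside that block. We say that $I$ *serves* block $i$. We have $D(u)\le0$ for $u\ge v_i$. The saving of $I$ is therefore at most $\sigma g_i/r$, with $\sigma$ evaluated on the part of $I$ in block $i$.

**Counting change-points.** Take a segmentation with $K\le N$ change-points. Let $U$ be the set of served blocks, and let $t_i$ be the number of segments that serve block $i$. Put
$$x=\sum_{i\in U}(t_i-1),\qquad T=\bigcup_{i\in U}\{i-1,i\}\setminus\{0\}.$$

The segments that serve one maximal run of consecutive blocks in $U$ have at least $1+\sum t_i$ distinct endpoints, the sum being over the run. Different runs share no endpoint, because they are separated by at least $3r$ points. The endpoint $n$ never occurs, and the endpoint $0$ can occur only if $1\in U$. Hence $K\ge|T|+x$.

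The set $T$ isolates every $i\in U$. By Lemma 4 and the choice of $r$, the total saving is at most
$$\sum_{i\in U}\frac{r+t_i-1}{r}\,g_i\ \le\ C_0-C_{|T|}+x\min_i g_i\ \le\ C_0-C_K.\qquad∎$$

## Appendix B. Cost curves of the quadratic loss

For the quadratic loss, a segment with $\ell$ points and sum $s$ costs $\sum\|Y_k\|^2-\|s\|^2/\ell$. We call $\|s\|^2/\ell$ its saving.

### B.1. Proof of Theorem 6, part 1

**Data.** Let $M$ be a large integer. For $i\le N$, block $i$ has $n_i=\lceil M/g_i\rceil$ points, all equal to $y_i$. A final block has $M^2$ zeros. Let $\ell_i$ and $z_i$ be the number and the mean of the points after block $i$. Define the values backwards, for $i=N,\dots,1$, by
$$y_i=z_i+(-1)^i\sqrt{g_i\,(1/n_i+1/\ell_i)}.$$
Joining block $i$ to the segment formed by all later points raises the cost by
$$\frac{n_i\ell_i}{n_i+\ell_i}(y_i-z_i)^2=g_i.$$
So cutting after each of the first $K$ blocks costs exactly $C_K-C_N$. We show that this segmentation is optimal when $M$ is large.

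**Reduction to block ends.** With the fitted values held fixed, the cost is an affine function of the position of a change-point inside a constant block. That change-point can therefore be moved, without increasing the cost, until it reaches a block end or merges with another change-point. After refining if necessary, it is enough to consider cuts after blocks $\tau_1<\dots<\tau_K$ in $\{1,\dots,N\}$. Put $\tau_0=0$.

**Limiting savings.** By backward induction, $z_i=\mathcal O(M^{-3/2})$ and $\sqrt M\,y_i\to(-1)^ig_i$ as $M\to\infty$. Hence $n_iy_i/\sqrt M\to(-1)^i$. The saving of the last segment tends to $0$. The saving of a segment made of blocks $s+1,\dots,t$, with $t\le N$, tends to
$$h(s,t)=\begin{cases}0&\text{if $t-s$ is even,}\\[2pt] \big(\sum_{i=s+1}^t1/g_i\big)^{-1}&\text{if $t-s$ is odd.}\end{cases}$$

Put $H(s,t)=h(s,t)-e_s+e_t$ and $m=t-s$. We have $e_s\ge0$ and $e_t\le\lambda_{s+1}/3$. There are three cases.

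- If $m=1$, then $H(s,t)=\lambda_{s+1}$ by (4).
- If $m$ is even, then $H(s,t)\le\lambda_{s+1}/3$.
- If $m\ge3$ is odd, the inequality between harmonic and arithmetic means and (4) give $h(s,t)\le(m\lambda_{s+1}+e_s-e_t)/m^2$. Therefore
$$H(s,t)\le\Big(\frac1m+\frac{1-m^{-2}}{3}\Big)\lambda_{s+1}\le\frac{17}{27}\lambda_{s+1}.$$

**Comparison.** Suppose that $(\tau_1,\dots,\tau_K)\ne(1,\dots,K)$. Then some $\tau_k-\tau_{k-1}$ is at least $2$. Also $\lambda_{\tau_{k-1}+1}\le\lambda_k$ for all $k$, and $\lambda_K>0$ because $C$ is strictly decreasing. The limiting total saving is thus
$$\sum_{k=1}^KH(\tau_{k-1},\tau_k)-e_{\tau_K}\ \le\ \sum_{k=1}^K\lambda_k-\frac{10}{27}\lambda_K\ <\ \sum_{k=1}^K\lambda_k-e_K\ =\ C_0-C_K.$$
The right side is the limiting saving of $(1,\dots,K)$. There are finitely many comparisons and each is strict, so all of them hold for large $M$. ∎

### B.2. Proof of Theorem 6, part 2

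**The two limits.** Take either three clusters $(1)$ or two clusters $(1,-1)$. Separate them from each other, and from both ends of the signal, by $M$ zeros.

A segment longer than $\sqrt M$ saves at most $9/\sqrt M$. A shorter segment has positive saving only if it contains exactly one non-zero point. It then saves at most $1$, and both its endpoints are change-points within $\sqrt M$ of that cluster.

So, as $M\to\infty$, the best saving from $k\ge1$ change-points near a cluster of size $d$ is $\min(k-1,d)$, attained by isolating points. For $K=0,\dots,6$, the best total savings tend to $0,0,1,1,2,2,3$ in the first case and to $0,0,1,2,2,3,4$ in the second. These give the stated gains.

**Their sum.** Suppose that the gains of a sequence of data sets tend to $(0,2,1,1,1,2)$. Centre each data set and take an optimal segmentation with seven non-empty segments, of lengths $\ell_k$ and sums $s_k$. Let $h_k$ be the saving of segment $k$. For a group $G$ of consecutive segments, let $h_G$ be the saving of their union. Then
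$$h_1+\dots+h_7=C_0-C_6\to7.$$
Merging $G$ removes $|G|-1$ change-points, so
$$\sum_{k\in G}h_k-h_G\ \ge\ C_{7-|G|}-C_6.$$
The right side tends to $2$ if $|G|=2$, and to $3$ if $|G|=3$. Add these inequalities over each of the partitions
$$12\,|\,34\,|\,567,\qquad 123\,|\,45\,|\,67,\qquad 12\,|\,345\,|\,67.$$
In each case the right sides add up to $7$ in the limit. So every group that appears satisfies $h_G\to0$ and $\sum_{k\in G}h_k\to|G|$. The groups $34$, $45$ and $345$ then give $h_3,h_4,h_5\to1$.

Put $\ell=\ell_3+\ell_4+\ell_5$. The same three groups show that $s_3+s_4$, $s_4+s_5$ and $s_3+s_4+s_5$ have norm $o(\sqrt\ell)$. Hence so do $s_3$, $s_4$ and $s_5$. But the longest of these three segments has $\|s_k\|^2=h_k\ell_k\ge(1-o(1))\,\ell/3$. This is a contradiction. ∎

## Appendix C. The lowest continuation is admissible

Let $L$ be defined by (6) for all $b>K$. For $a<j$ and $m\ge0$, write $E(a,j,m)$ for the inequality
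$$L_j-L_{j+m}\le L_a-L_{a+m+1}.$$
We prove it for all $j$ at once, by induction on $i=a+m+1$.

**Case $i\le K$.** If $m=0$ or $j+m\le K$, the inequality follows from the admissibility of $C$. Otherwise (6) gives $L_j-L_{j+m}\le\phi(m)\le L_a-L_i$.

**Case $i>K$.** By (6), there are $r\ge1$ and $p\ge0$ with $p+r+1\le K$ and
$$L_i=L_{i-r}-(L_p-L_{p+r+1}).$$
Note that $p<i-r$.

- If $r\le m$, add $E(a,j,m-r)$ and $E(p,j+m-r,r)$. The first holds by induction. The second falls under the previous case, since $p<i-r\le j+m-r$.
- If $r>m$, let $d=r-m-1$, so that $i-r+d=a$. Add $E(p,i-r,d)$ and $E(p+d+1,j,m)$. Both fall under the previous case, since $p<i-r$ and $p+d+1\le a<j$.

In both situations the sum is
$$L_j-L_{j+m}\ \le\ L_a-L_{i-r}+L_p-L_{p+r+1}\ =\ L_a-L_i.$$
Thus $L$ is admissible, and in particular non-increasing.

**Truncation at zero.** If $L_{a+m+1}\ge0$, replacing $L$ by $L^+$ leaves the right side of $E(a,j,m)$ unchanged and does not increase its left side. If $L_{a+m+1}<0$, the right side becomes $L_a^+$, while the left side is at most $L_j^+\le L_a^+$. So $L^+$ is admissible. ∎
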